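\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dn}[1]{\lVert #1\rVert_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the High-Probability Regret of Adversarial Linear Bandits in Strongly Convex Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curvature of the action space can reduce the pseudo-regret of adversarial linear bandits from $d\sqrt n$ to $\sqrt{dn}$, but beyond the Euclidean ball it has been open whether this gain holds with high probability against an adaptive adversary. We show that it does on every symmetric strongly convex body, and we identify the price of confidence. At confidence $1-\delta$ and long horizons, the minimax regret is $\sqrt{dn}+D\sqrt{n\log(1/\delta)}$, where $D$ is the Banach--Mazur distance from the body to the Euclidean ball. The upper and lower bounds match up to the curvature constant and a factor $\sqrt{\log n}$ in the first term.
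\end{abstract}

\section{Introduction}

Let $\cX\subset\mathbb R^d$ be the unit ball of a norm $\norm\cdot$ with dual norm $\dn\cdot$. In round $t=1,\dots,n$, a learner chooses $a_t\in\cX$ and an adversary simultaneously chooses $\theta_t$ with $\dn{\theta_t}\le1$. Both may randomize, and the adversary sees all past actions. The learner observes only its reward $\ip{a_t}{\theta_t}$. The regret is the random variable
\[
\cR_n=\max_{u\in\cX}\sum_{t=1}^n\ip{u-a_t}{\theta_t}.
\]

On an arbitrary action space, $\cR_n=\tilde O(d\sqrt n)$ is achievable with high probability \citep{zl}. Better rates are known for the weaker \emph{pseudo-regret}, which takes the expectation before the maximum. It is $\tilde O(\sqrt{dn})$ on the Euclidean ball \citep{bck} and on $\ell_p$ balls with $1<p\le2$ \citep{bcl}. \citet{krdp} extend this to strongly convex bodies, with an extra factor that can be polynomial in $d$, and point to high-probability bounds as the more meaningful and more difficult goal. \citet{mayo} recently obtained $\tilde O(\sqrt{dn})$ with high probability on the Euclidean ball. To our knowledge the question has remained open for other strongly convex bodies, including every $\ell_p$ ball with $1<p<2$.

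We answer it for all symmetric strongly convex bodies. The algorithm follows the leader, explores occasionally, and slowly forgets its past estimates. We also prove lower bounds for each individual body, which identify the dependence on the confidence level and the trade-off between typical regret and its tail.

\section{Key Results}

We write $|\cdot|$ for the Euclidean norm. Throughout, $\cX$ is \emph{strongly convex with constant $\beta\ge1$}, meaning that $\frac12\norm\cdot^2$ is $\frac1\beta$-strongly convex with respect to $\norm\cdot$. By the duality of strong convexity and smoothness \citep{kst}, the function $\frac12\dn\cdot^2$ has a gradient $J$, and
\begin{equation}\label{eq:smooth}
\tfrac12\dn{z+w}^2\le\tfrac12\dn z^2+\ip{J(z)}w+\tfrac\beta2\dn w^2 .
\end{equation}
Here $J(z)=\dn z\,x(z)$, where $x(z)$ maximizes $\ip\cdot z$ over $\cX$. For $1<p\le2$, the $\ell_p$ and Schatten-$p$ balls have $\beta=1/(p-1)$ \citep{ball}.

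The \emph{Banach--Mazur distance} $D$ is the least number such that $\mathcal E\subset\cX\subset D\mathcal E$ for some centered ellipsoid $\mathcal E$. It is the same for $\cX$ and its dual ball, and $1\le D\le\sqrt d$ \citep{john}.

\paragraph{The algorithm.}
Let $g$ be a standard Gaussian vector. By Lemma~\ref{lem:coordinates}, we may choose coordinates in which
\begin{equation}\label{eq:position}
|z|\le\dn z\le\sqrt2D|z|\quad\text{for all }z,\qquad \E\dn g^2\le2\beta d .
\end{equation}
Put $\mathcal G=\{z:\dn z^2\le24\beta d\}$ and $\Sigma=\E[gg^\top\mathbf 1\{g\in\mathcal G\}]$. This matrix is invertible by Lemma~\ref{lem:estimator}. The algorithm has one parameter $\gamma\in(0,1]$, which determines
\[
\Lambda=\log(e/\gamma),\qquad H=\gamma n/\Lambda,\qquad\rho=\Lambda/n .
\]
It starts from $Z_1=0$ and proceeds as follows in round $t$.
\begin{enumerate}
\item Set $\gamma_t=\max\{\gamma,\,H/(H+\dn{Z_t})\}$. Independently draw $B_t\sim\mathrm{Bernoulli}(\gamma_t)$ and a standard Gaussian vector $g_t$.
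\item If $B_t=0$, play $a_t=x(Z_t)$. Otherwise play $a_t=\Sigma^{-1}g_t/\norm{\Sigma^{-1}g_t}$.
\item From the observed reward, compute
\[
\hat\theta_t=\frac{B_t}{\gamma_t}\,\ip{\Sigma^{-1}g_t}{\theta_t}\,g_t\,\mathbf 1\{g_t\in\mathcal G\},
\qquad Z_{t+1}=\frac{Z_t+\hat\theta_t}{1+\rho}.
\]
\end{enumerate}
Once the coordinates and $\Sigma$ are known, each round needs only norm evaluations, matrix-vector products and one linear maximization over $\cX$.

Our analysis uses the potential of \citet{bck} and \citet{krdp}. The forgetting factor $1/(1+\rho)$ creates a negative term in the regret, as do the linear bias of \citet{ar} on the Euclidean ball and the increasing learning rates of \citet{lee}. To make this term absorb the estimation error of all comparators at once, we use an auxiliary learner that exists only in the analysis. This device comes from \citet{njls} and \citet{rs}.

\begin{theorem}\label{thm:upper}
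Suppose $\sqrt{24\beta d/n}\le\gamma\le1$. For every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\cR_n\le5\gamma n+\frac{300\beta}{\gamma}\Big(\beta d\log\frac e\gamma+D^2\log\frac3\delta\Big).
\end{equation}
In particular, for every $n$ and $\delta$, a suitable $\gamma$ gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:tuned}
\cR_n\le80\sqrt{\beta n\big(\beta d\log(en)+D^2\log(3/\delta)\big)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $k=\log(3/\delta)$, and let $\E_t$ denote expectation given the past and $\theta_t$. Define
\[
r_t=\dn{Z_t},\qquad \bar x_t=\frac{J(Z_t)}{H+r_t},\qquad w_t=\frac{\gamma}{\gamma_t}\le1,\qquad \xi_t=\theta_t-\hat\theta_t .
\]
Let $u^*$ attain the maximum in $\cR_n$, and put $u=(1-\gamma)u^*$. Then
\begin{equation}\label{eq:split}
\cR_n\le\gamma n+\sum_t\ip{\bar x_t-a_t}{\theta_t}+\sum_t\ip{u-\bar x_t}{\hat\theta_t}+\sum_t\ip{u-\bar x_t}{\xi_t}.
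\end{equation}
Exploratory actions have a symmetric distribution, so $\E_ta_t=(1-\gamma_t)x(Z_t)$ and $\norm{\bar x_t-\E_ta_t}\le\gamma$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:azuma}
\sum_t\ip{\bar x_t-a_t}{\theta_t}\le\gamma n+\sqrt{2nk}\le\tfrac32\gamma n+k/\gamma .
\end{equation}

\emph{The estimated regret.}
Let $\psi(r)=r-H\log(1+r/H)$ and $\Psi(z)=\psi(\dn z)$. Put $Y_0=0$ and $Y_t=Z_t+\hat\theta_t$. Then $Y_{t-1}=(1+\rho)Z_t$, and so $Y_n=\sum_t(\hat\theta_t-\rho Z_t)$.

As a function of $r^2/2$, the quantity $\psi(r)$ is concave with derivative $1/(H+r)$. Using \eqref{eq:smooth} and $1/(H+r_t)\le\gamma_t/H$, we get
\[
\Psi(Y_t)\le\Psi(Z_t)+\ip{\bar x_t}{\hat\theta_t}+\frac{\beta\gamma_t}{2H}\dn{\hat\theta_t}^2 .
\]
As a function of $r$, it is convex, so
\[
\Psi(Y_{t-1})\ge\psi(r_t)+\rho r_t\psi'(r_t)=\Psi(Z_t)+\rho\ip{\bar x_t}{Z_t}.
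\]
The inequality $\log(1+s)\le\log(1/\gamma)+\gamma s$, valid for $s\ge0$, gives
\[
\Psi(Y_n)\ge(1-\gamma)\dn{Y_n}-H\log(1/\gamma)\ge\ip u{Y_n}-\gamma n .
\]
Summing the first two displays over $t$ and applying the third,
\[
\sum_t\ip{u-\bar x_t}{\hat\theta_t}\le\gamma n+\sum_t\frac{\beta\gamma_t}{2H}\dn{\hat\theta_t}^2+\rho\sum_t\ip{u-\bar x_t}{Z_t}.
\]
Let $\phi_t$ be the function of Lemma~\ref{lem:curvature} for $z=Z_t$. Since $\rho H=\gamma$ and $\rho(H+r_t)\ge w_t$, that lemma gives $\rho\ip{u-\bar x_t}{Z_t}\le\gamma-w_t\phi_t(u)$. Thus
\begin{equation}\label{eq:estimated}
\sum_t\ip{u-\bar x_t}{\hat\theta_t}\le2\gamma n+\sum_t\frac{\beta\gamma_t}{2H}\dn{\hat\theta_t}^2-\sum_tw_t\phi_t(u).
\end{equation}

\emph{The estimation error.}
The comparator $u$ depends on the whole game, so we replace it by a predictable sequence. Define
\[
F_t(x)=-\frac{\gamma n}2\norm x^2+\sum_{s\le t}\big(\ip{x-\bar x_s}{\xi_s}-w_s\phi_s(x)\big),
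\qquad S_t=\gamma n+\sum_{s\le t}w_s .
\]
The function $F_{t-1}-w_t\phi_t$ is $(S_t/\beta)$-strongly concave and is determined before round $t$. Let $u_t$ maximize it over $\cX$, and put $h_t=u_t-\bar x_t$. For every $x\in\cX$,
\begin{align*}
F_t(x)&\le F_{t-1}(u_t)-w_t\phi_t(u_t)-\frac{S_t}{2\beta}\norm{x-u_t}^2+\ip{x-u_t}{\xi_t}+\ip{h_t}{\xi_t}\\
&\le\max_\cX F_{t-1}+\ip{h_t}{\xi_t}-\frac{w_t}{2\beta}\norm{h_t}^2+\frac{\beta\dn{\xi_t}^2}{2S_t},
\end{align*}
where the second line uses Lemma~\ref{lem:curvature} and Young's inequality. We iterate from $\max_\cX F_0=0$ and use $\dn{\xi_t}^2\le2+2\dn{\hat\theta_t}^2$ and $S_t\ge\gamma n$. Adding \eqref{eq:estimated} cancels the terms $w_t\phi_t(u)$ and leaves
\begin{equation}\label{eq:pathwise}
\sum_t\ip{u-\bar x_t}{\hat\theta_t+\xi_t}\le\frac52\gamma n+\frac\beta\gamma
+\sum_t\Big(\ip{h_t}{\xi_t}-\frac{w_t}{2\beta}\norm{h_t}^2\Big)+\beta\sum_tc_t\dn{\hat\theta_t}^2,
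\end{equation}
where $c_t=\gamma_t/(2H)+1/S_t$. The right-hand side no longer involves $u$.

\emph{Concentration.}
Let $\lambda=\gamma/(128\beta D^2)$. Since $\norm{h_t}\le2$, Lemma~\ref{lem:estimator}(ii) gives
\[
\E_t\exp\Big(\lambda\ip{h_t}{\xi_t}-\lambda\frac{w_t}{2\beta}\norm{h_t}^2\Big)\le1 .
\]
Apply Markov's inequality to the product over $t$. With probability at least $1-\delta/3$, the first sum on the right of \eqref{eq:pathwise} is at most $k/\lambda=128\beta D^2k/\gamma$.

For the last sum, put $q_t=c_t/\gamma_t^2$. We have $\gamma\Lambda\le1$ and $\sum_tw_t/S_t\le\log(S_n/S_0)\le\Lambda$, so
\[
q_t\le\frac{\Lambda}{2\gamma^2n}+\frac1{\gamma^3n}\le\frac3{2\gamma^3n},
\qquad
\sum_t\gamma_tq_t=\frac n{2H}+\frac1\gamma\sum_t\frac{w_t}{S_t}\le\frac{3\Lambda}{2\gamma}.
\]
Let $X_t$ be as in Lemma~\ref{lem:estimator}(i), and let $\lambda'=\gamma^3n/24$. Then $\lambda'q_t\le1/16$, so $\E_t\exp(\lambda'q_t(X_t-8\gamma_t))\le1$. Hence, with probability at least $1-\delta/3$,
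\[
\sum_tc_t\dn{\hat\theta_t}^2\le24\beta d\sum_tq_tX_t
\le24\beta d\Big(\frac{12\Lambda}\gamma+\frac{24k}{\gamma^3n}\Big)
\le\frac{288\beta d\Lambda+24k}\gamma,
\]
where the last step uses $\gamma^2n\ge24\beta d$. Combining these bounds with \eqref{eq:split}, \eqref{eq:azuma} and \eqref{eq:pathwise} proves \eqref{eq:upper}.

For \eqref{eq:tuned}, let $K=\beta d\log(en)+D^2k$ and take $\gamma=\sqrt{60\beta K/n}$. If this exceeds $1$, then \eqref{eq:tuned} already follows from $\cR_n\le2n$.
\end{proof}

The next theorem shows that each term is needed on every such body. Its proof uses hypercube averaging, a quadratic lower bound on the regret, and a stopping time that caps the information. These techniques come from the lower bounds for stochastic bandits with additive noise of \citet[Section 24.2]{ls} and \citet{bg}. The change of measure follows \citet{gl}, and the adversary in part (a) conceals a drift in the manner of the insider of \citet{kyle}.

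\begin{theorem}\label{thm:lower}
There are universal constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $\delta\le2^{-11}$ and $n\ge d\max\{d,\log(1/\delta)\}$. Suppose that, against every adversary, a learner satisfies $\Prob(\cR_n>U)\le1/8$ and $\Prob(\cR_n>V)\le\delta$. Then
\begin{enumerate}
\item[(a)] $U\ge c\sqrt{dn/\beta}$;
\item[(b)] $V\ge cD\sqrt{n\log(1/\delta)/\beta}$;
\item[(c)] $V\ge c\min\Big\{\dfrac{D^2n\log(1/\delta)}{\beta^2U},\ \dfrac{Dn}{\sqrt{\beta d}}\Big\}$.
\end{enumerate}
In particular, taking $U=V$, every regret bound that holds with probability $1-\delta$ is at least $\frac c2\sqrt{n(d+D^2\log(1/\delta))/\beta}$.
\end{theorem}

\begin{proof}
Let $\cC=\mathrm{conv}\{zz^\top:\dn z\le1\}$ and $\alpha=1/(4\sqrt\beta)$. For each $\Gamma\in\cC$, Lemma~\ref{lem:noise} provides distributions $P_v$ on the dual ball, indexed by $|v|\le1$. The mean of $P_v$ is $\alpha\kappa\Gamma^{1/2}v$, where $\kappa\in[15/16,1]$. The laws of the reward of an action $a$ under $P_v$ and $P_{v'}$ have KL divergence at most
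\begin{equation}\label{eq:kl}
C_1\ip{\hat a}{v-v'}^2,\qquad\text{where }\hat a=\Gamma^{1/2}a/|\Gamma^{1/2}a| .
\end{equation}
Here $C_1\ge1$ is universal, and $\hat a=0$ if $\Gamma^{1/2}a=0$.

\emph{Part (a).}
Use the coordinates of Lemma~\ref{lem:coordinates}(ii), with $\Gamma=I/d$. The adversary draws $\varepsilon$ uniformly from $\{\pm1\}^d$. Let $m_t$ be the conditional mean of $\varepsilon$ given the actions and rewards before round $t$. In round $t$ the adversary draws $\theta_t$ from $P_{v_t}$, where
\[
v_t=\Delta(\varepsilon-m_t),\qquad\Delta=\sqrt{d/(32C_1n)} .
\]
Since $n\ge d^2$, we have $|v_t|\le2\Delta\sqrt d\le1$.

The vector $m_t$ is a fixed function of the observed history. By \eqref{eq:kl} and the chain rule, flipping $\varepsilon_i$ therefore changes the law of that history by a KL divergence of at most $4C_1\Delta^2\,\E[\sum_s\hat a_{s,i}^2\mid\varepsilon]$. Also, $\E|m_{t,i}|$ is the total variation distance between the laws of the history before round $t$ given $\varepsilon_i=1$ and given $\varepsilon_i=-1$. By convexity of total variation and the inequalities of Pinsker and Jensen,
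\[
\frac1d\sum_i\E|m_{t,i}|\le\Big(\frac{2C_1\Delta^2}{d}\,\E\sum_{s,i}\hat a_{s,i}^2\Big)^{1/2}\le\frac14 .
\]
So $\sum_{t,i}|m_{t,i}|\le nd/2$ with probability at least $1/2$.

Let $\bar\theta_t$ be the mean of $P_{v_t}$. The comparator $u=\varepsilon/\sqrt d$ lies in $\cX$, so
\[
\cR_n\ge\frac{\alpha\kappa\Delta}{d}\sum_{t,i}(1-\varepsilon_im_{t,i})+\sum_t\ip u{\theta_t-\bar\theta_t}-\sum_t\ip{a_t}{\theta_t}.
\]
The second sum is a martingale when $\varepsilon$ is included in the filtration. The third is a martingale in the learner's filtration, because $v_t$ has mean zero given the observed history and $a_t$. By Lemma~\ref{lem:noise}(ii), each has variance at most $4\alpha^2n$. Each therefore exceeds $6\alpha\sqrt n$ in absolute value with probability at most $1/9$. With probability at least $\frac12-\frac29>\frac18$, we obtain
\[
\cR_n\ge\alpha\big(\kappa\Delta n/2-12\sqrt n\big).
\]
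This proves (a) once $d_0$ is large enough.

\emph{Parts (b) and (c).}
Let $k=\log(1/\delta)$. Take $\Gamma,\tau,z_0,x_0,y_1,\dots,y_m$ and $M$ from Lemma~\ref{lem:directions}, with a universal constant $L$ to be fixed below. The adversaries in this part draw the $\theta_t$ independently from a single $P_v$. If its mean is $\bar\theta$, put
\[
\bar\cR=\sum_t\big(\dn{\bar\theta}-\ip{a_t}{\bar\theta}\big).
\]
Then $\cR_n\ge\bar\cR+\sum_t\ip{x(\bar\theta)-a_t}{\theta_t-\bar\theta}$. By Lemma~\ref{lem:noise}(ii), the last sum is a martingale whose increments are conditionally sub-Gaussian of scale $O(\alpha\tau)$. Hence there is a universal $C_2\ge1$ such that
\begin{equation}\label{eq:deviation}
\Prob\big(\cR_n<\bar\cR-C_2\alpha\tau\sqrt{ns}\big)\le e^{-s}\qquad\text{for all }s>0 .
\end{equation}
Fix $L=26C_2\sqrt{C_1}$. The zero adversary shows that $V\ge0$. Define
\[
U'=U+2C_2\alpha\tau\sqrt n,\qquad V'=V+C_2\alpha\tau\sqrt{nk},
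\]
\[
\Delta=\frac{V'}{\alpha\kappa n},\qquad N=\min\Big\{n,\frac{16\beta nU'}{V'}\Big\}.
\]
We claim that
\begin{equation}\label{eq:claim}
\Delta>\frac M{8\sqrt d}\qquad\text{or}\qquad\Delta^2N\ge\frac{M^2k}{128C_1}.
\end{equation}

To prove this, assume $\Delta\le M/(8\sqrt d)$. Write $z_0=\Gamma^{1/2}b_0$ and $y_i=\Gamma^{1/2}b_i$, with $b_0,\dots,b_m$ in the range of $\Gamma$. Lemma~\ref{lem:directions}(i) gives
\[
\sum_{i\ge1}b_ib_i^\top\preceq I,\qquad|b_0|^2\le2/\tau^2,\qquad\dn{y_i}\le\tau|b_i| .
\]
It follows that $\sum_{i\ge1}|b_i|^2\le d$, $M\le\tau\sqrt d$ and $|b_0|\le\sqrt{2d}/M$.

Measure the information carried by an action $a\in\cX$ by $\omega(a)=\sum_{i\ge1}\ip{\hat a}{b_i}^2\le1$. Curvature forces the learner to pay for this information:
\begin{equation}\label{eq:pay}
\omega(a)\le16\beta\,(1-\ip a{z_0}).
\end{equation}
This is clear if $\ip a{z_0}\le1/2$. Otherwise $a^\top\Gamma a\ge\tau^2/8$, and Lemma~\ref{lem:directions} gives
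\[
\omega(a)=\frac{\sum_{i\ge1}\ip{a-x_0}{y_i}^2}{a^\top\Gamma a}\le8\norm{a-x_0}^2 .
\]
Lemma~\ref{lem:curvature} with $H=0$ and $z=z_0$ now yields \eqref{eq:pay}.

Let $\Prob_0$ be the law of the game for $v_0=\Delta b_0$, so that $\bar\theta=(V'/n)z_0$. By \eqref{eq:deviation} with $s=4$ and the hypothesis on $U$, we have $\Prob_0(\bar\cR\le U')\ge3/4$. Let $\nu$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{s\le t}\omega(a_s)\le N$. By \eqref{eq:pay}, $\Prob_0(\nu=n)\ge3/4$.

Put $N_i=\E_0\sum_{t\le\nu}\ip{\hat a_t}{b_i}^2$, so that $\sum_{i\ge1}N_i\le N$. Some $i\ge1$ satisfies
\[
\frac{N_i}N+\frac{|b_i|^2}d\le\frac{2\dn{y_i}^2}{M^2},
\]
because the left sides sum to at most $2$ and the right sides sum to $2$. After changing the signs of $y_i$ and $b_i$ if necessary, the event
\[
E=\Big\{\nu=n,\ \sum_t\ip{a_t}{y_i}\le0\Big\}
\]
has $\Prob_0(E)\ge3/8$.

Let $\Prob_1$ be the law of the game for $v_1=v_0+4\Delta b_i/\dn{y_i}$. This is allowed, since $|v_1|\le5\Delta\sqrt{2d}/M\le1$. The mean is now $(V'/n)(z_0+4y_i/\dn{y_i})$, whose dual norm is at least $3V'/n$. Thus $\bar\cR\ge2V'$ on $E$. By \eqref{eq:deviation} with $s=k$ and the hypothesis on $V$, we get $\Prob_1(E)\le2\delta$.

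The event $\{t\le\nu\}$ is determined by $a_1,\dots,a_t$, and $E$ is determined by the history stopped just before the reward of round $\nu+1$. Apply data processing, the chain rule and \eqref{eq:kl} to this stopped history. Using $k\ge11\log2$, we obtain
\[
\frac k4\le\frac38\log\frac1{2\delta}-\log2
\le\frac{16C_1\Delta^2N_i}{\dn{y_i}^2}\le\frac{32C_1\Delta^2N}{M^2}.
\]
This proves \eqref{eq:claim}.

Since $N\le n$ and $n\ge dk$, either alternative in \eqref{eq:claim} gives $\Delta\ge M\sqrt{k/(128C_1n)}$. Using $M\ge L\tau$,
\[
V'\ge\frac{\alpha M\sqrt{nk}}{13\sqrt{C_1}}\ge2C_2\alpha\tau\sqrt{nk}.
\]
Therefore $V\ge V'/2$, and (b) follows from $M\ge D/(576L^2)$.

For (c), the first alternative gives $V'\ge\alpha\kappa Mn/(8\sqrt d)$. The second, together with $N\le16\beta nU'/V'$, gives
\[
U'V'\ge\frac{\alpha^2\kappa^2M^2nk}{2048\,C_1\beta}.
\]
By (a), $U'$ is at most a universal multiple of $U$. This proves (c).
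\end{proof}

\begin{remark}
The $\ell_p$ ball with $1<p\le2$ has $D=d^{1/p-1/2}$. For fixed $p$, in the range of Theorem~\ref{thm:lower}, its minimax regret at confidence $1-\delta$ is therefore of order
\[
\sqrt{dn}+d^{1/p-1/2}\sqrt{n\log(1/\delta)},
\]
up to $\sqrt{\log n}$ in the first term. So confidence costs nothing in order until $\log(1/\delta)$ reaches about $d^{2-2/p}$. For the Schatten-$p$ ball of $m\times m$ matrices, the rate is $m\sqrt n+m^{1/p-1/2}\sqrt{n\log(1/\delta)}$.
\end{remark}

\begin{remark}
A single choice of $\gamma$ satisfies \eqref{eq:upper} for every $\delta$. The resulting tail term is linear in $\log(1/\delta)$, and part (c) of Theorem~\ref{thm:lower} shows that its coefficient $D^2/\gamma$ is necessary, up to powers of $\beta$, when the typical regret is of order $\gamma n$. Integrating the tail and tuning $\gamma$ gives $\E\cR_n=O(\beta\sqrt{dn\log(en)})$ against adaptive adversaries. On $\ell_p$ balls this also replaces the factor $2^{6/(p-1)}$ in the pseudo-regret bound of \citet{bcl} by $O(1/(p-1))$.
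\end{remark}

\begin{remark}
Strong convexity cannot simply be dropped. On $\ell_p$ balls with $p>2$, even the pseudo-regret is $\tilde\Omega(d\sqrt n)$ for large $n$ \citep{bcl}.
\end{remark}

\section{Conclusion}
On symmetric strongly convex bodies, the dimension determines the typical regret against an adaptive adversary, and the distance to the Euclidean ball determines its tail. Our bounds leave a factor $\sqrt{\log n}$ in the first term and do not identify the exact dependence on $\beta$.

\begin{thebibliography}{99}

\bibitem[Abernethy and Rakhlin(2009)]{ar}
J.~Abernethy and A.~Rakhlin. Beating the adaptive bandit with high probability. In \emph{COLT}, 2009.

\bibitem[Ball et~al.(1994)]{ball}
K.~Ball, E.~Carlen, and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115, 1994.

\bibitem[Banerjee and Gopalan(2023)]{bg}
D.~Banerjee and A.~Gopalan. On the minimax regret for linear bandits in a wide variety of action spaces. arXiv:2301.03597, 2023.

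\bibitem[Bubeck et~al.(2012)]{bck}
S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.

\bibitem[Bubeck et~al.(2018)]{bcl}
S.~Bubeck, M.~B. Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, 2018.

\bibitem[Gerchinovitz and Lattimore(2016)]{gl}
S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016.

\bibitem[John(1948)]{john}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.

\bibitem[Kakade et~al.(2012)]{kst}
S.~Kakade, S.~Shalev-Shwartz, and A.~Tewari. Regularization techniques for learning with matrices. \emph{JMLR}, 13, 2012.

\bibitem[Kerdreux et~al.(2021)]{krdp}
T.~Kerdreux, C.~Roux, A.~d'Aspremont, and S.~Pokutta. Linear bandits on uniformly convex sets. arXiv:2103.05907, 2021.

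\bibitem[Kwapie\'n(1972)]{kwapien}
S.~Kwapie\'n. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Mathematica}, 44, 1972.

\bibitem[Kyle(1985)]{kyle}
A.~Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53, 1985.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lee et~al.(2020)]{lee}
C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.

\bibitem[Lindenstrauss and Pe{\l}czy\'nski(1968)]{lp}
J.~Lindenstrauss and A.~Pe{\l}czy\'nski. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. \emph{Studia Mathematica}, 29, 1968.

\bibitem[Mayo(2026)]{mayo}
J.~J. Mayo. Curvature-matched exploration: high-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

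\bibitem[Nemirovski et~al.(2009)]{njls}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 2009.

\bibitem[Rakhlin and Sridharan(2017)]{rs}
A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017.

\bibitem[Zimmert and Lattimore(2022)]{zl}
J.~Zimmert and T.~Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. In \emph{COLT}, 2022.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Technical Lemmas}

Recall that $\cC=\mathrm{conv}\{zz^\top:\dn z\le1\}$. Every $\Gamma\in\cC$ satisfies $a^\top\Gamma a\le\norm a^2$ for all $a$, or equivalently $\dn{\Gamma^{1/2}v}\le|v|$ for all $v$.

\begin{lemma}[Curvature]\label{lem:curvature}
Let $r=\dn z$ and $H\ge0$, with $H+r>0$. Put $\bar x=J(z)/(H+r)$ and
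\[
\phi(u)=\tfrac12\norm u^2-\tfrac12\norm{\bar x}^2-\frac{\ip{u-\bar x}z}{H+r}.
\]
Then $\phi$ is $\frac1\beta$-strongly convex, and every $u\in\cX$ satisfies
\[
\phi(u)\ge\frac{\norm{u-\bar x}^2}{2\beta},\qquad\ip{u-\bar x}z\le H-(H+r)\phi(u).
\]
\end{lemma}

\begin{proof}
The function $\phi$ differs from $\frac12\norm\cdot^2$ by an affine function. By conjugacy its minimizer is $J(z/(H+r))=\bar x$, where it vanishes. This gives the first inequality. For the second, $\norm{\bar x}=r/(H+r)$, so
\[
\ip{u-\bar x}z+(H+r)\phi(u)=\frac{H+r}2\big(\norm u^2-\norm{\bar x}^2\big)\le(H+r)(1-\norm{\bar x})=H.\qedhere
\]
\end{proof}

\begin{lemma}[Coordinates]\label{lem:coordinates}
Let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(i)] Every $\Gamma\in\cC$ satisfies $\E\dn{\Gamma^{1/2}g}^2\le\beta$.
\item[(ii)] In suitable coordinates, $\cX$ contains the Euclidean unit ball and $I/d\in\cC$.
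\item[(iii)] In suitable coordinates, \eqref{eq:position} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $\Gamma=\sum_jp_jz_jz_j^\top$ as a convex combination with $\dn{z_j}\le1$. Then $\Gamma^{1/2}g$ has the law of $\sum_j\sqrt{p_j}\,\eta_jz_j$, with independent standard normal $\eta_j$. Add the terms one at a time and apply \eqref{eq:smooth}. The linear terms have mean zero, which leaves $\beta\sum_jp_j\dn{z_j}^2\le\beta$.

Part (ii) is the theorem of \citet{john}: if the Euclidean unit ball is the ellipsoid of largest volume in $\cX$, then $I/d$ is a convex combination of matrices $zz^\top$ with $|z|=\dn z=1$.

For (iii), start from the coordinates of (ii), in which $|z|\le\dn z$. Choose $Q_0\succ0$ with $z^\top Q_0z\le\dn z^2\le D^2z^\top Q_0z$, and put $Q=(I+Q_0)/2$. Then
\[
z^\top Qz\le\dn z^2\le2D^2z^\top Qz .
\]
Since $Q^{-1}\preceq2I$, Jensen's inequality and (i) give $\E\dn{Q^{-1/2}g}^2\le2\E\dn g^2\le2\beta d$. Now map reward vectors by $Q^{1/2}$ and actions by $Q^{-1/2}$, which leaves the game unchanged.
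\end{proof}

\begin{lemma}[The estimator]\label{lem:estimator}
Under \eqref{eq:position}, we have $\Sigma\succeq I/2$ and $\E_t\hat\theta_t=\theta_t$. Moreover:
\begin{enumerate}
\item[(i)] The variable $X_t=B_t\ip{g_t}{\Sigma^{-1}\theta_t}^2$ satisfies $\dn{\hat\theta_t}^2\le24\beta dX_t/\gamma_t^2$, and $\E_te^{sX_t}\le e^{8\gamma_ts}$ for $0\le s\le1/16$.
\item[(ii)] If $\norm h\le2$ and $0\le\lambda\le\gamma_t/(24D)$, then
\[
\E_t\exp\big(\lambda\ip h{\theta_t-\hat\theta_t}\big)\le\exp\big(64\lambda^2D^2\norm h^2/\gamma_t\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality gives $\Prob(g\notin\mathcal G)\le1/12$. For $|v|=1$, the Cauchy--Schwarz inequality then gives $v^\top(I-\Sigma)v\le\sqrt{3/12}=1/2$. Also $\E_t\hat\theta_t=\Sigma\Sigma^{-1}\theta_t=\theta_t$.

Since $|\theta_t|\le1$, the centered normal variable $\ip{g_t}{\Sigma^{-1}\theta_t}$ has variance at most $4$. For $0\le s\le1/16$,
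\[
\E_te^{sX_t}\le1+\gamma_t\big((1-8s)^{-1/2}-1\big)\le1+8\gamma_ts .
\]
Together with the definition of $\mathcal G$, this proves (i).

For (ii), let $W=\ip h{\hat\theta_t}$. By Cauchy--Schwarz and $(2j-1)!!\le2^jj!$,
\[
\E_t|W|^j\le\gamma_t\,(4|h|/\gamma_t)^j\,j! .
\]
Dualizing \eqref{eq:position} gives $|h|\le\sqrt2D\norm h$, so $\eta=4\lambda|h|/\gamma_t\le1/2$. Expanding the exponential,
\[
\log\E_te^{\lambda(\E_tW-W)}\le\sum_{j\ge2}\frac{\lambda^j\E_t|W|^j}{j!}\le2\gamma_t\eta^2\le\frac{64\lambda^2D^2\norm h^2}{\gamma_t}.\qedhere
\]
\end{proof}

\begin{lemma}[Bounded noise]\label{lem:noise}
Let $\Gamma\in\cC$ and $\tau\le1$ satisfy $a^\top\Gamma a\le\tau^2\norm a^2$ for all $a$, and let $\alpha=1/(4\sqrt\beta)$. There are $\kappa\in[15/16,1]$ and distributions $P_v$, $|v|\le1$, on $\{\theta:\dn\theta\le1\}$ with the following properties.
\begin{enumerate}
\item[(i)] The mean of $P_v$ is $\bar\theta=\alpha\kappa\Gamma^{1/2}v$.
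\item[(ii)] For every $a$, both $|\ip a\theta|$ and $|\ip a{\theta-\bar\theta}|$ are at most $\alpha\tau\norm a(1+|W|)$, where $W$ has a density at most $16/15$ times the standard normal density.
\item[(iii)] The laws of $\ip a\theta$ under $P_v$ and $P_{v'}$ have KL divergence at most \eqref{eq:kl}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(z)=1-\alpha^2\dn{\Gamma^{1/2}z}^2$. By Lemma~\ref{lem:coordinates}(i), $\E\chi(g)\ge15/16$, and hence $\Prob(\chi(g)>0)\ge15/16$. Let $\zeta$ have the law of $g$ conditioned on $\chi(g)>0$, and put $\kappa=\E\chi(\zeta)\ge15/16$. Define $P_v$ as the law of
\[
\theta=\alpha\Gamma^{1/2}\big(\zeta+\chi(\zeta)v\big).
\]
With $r=\alpha\dn{\Gamma^{1/2}\zeta}<1$, we have $\dn\theta\le r+(1-r^2)/4\le1$. Part (i) follows from the symmetry of $\zeta$.

Parts (ii) and (iii) are trivial if $\Gamma^{1/2}a=0$. Otherwise
\[
\ip a\theta=|\Gamma^{1/2}a|\,\big(W+s\chi(\zeta)\big),\qquad W=\ip{\hat a}\zeta,\quad s=\ip{\hat a}v\in[-1,1],
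\]
which gives (ii).

For (iii), we also reveal $\zeta^\perp=\zeta-W\hat a$, which can only increase the divergence. Given $\zeta^\perp$, put $f(w)=\chi(\zeta^\perp+w\hat a)$. This concave function is positive exactly on a bounded open interval $\mathcal I$ and vanishes at its endpoints. On $\mathcal I$ we have $f\le1$ and $|f'|\le2\alpha\le1/2$. By \eqref{eq:smooth} and concavity, $f'$ is Lipschitz with constant $2\beta\alpha^2=1/8$.

It follows that $w\mapsto w+sf(w)$ is an increasing bijection of $\mathcal I$, with derivative in $[1/2,3/2]$. The conditional density of $W+s\chi(\zeta)$ at $y=w+sf(w)$ is
\[
p_s(y)=\frac{e^{-w^2/2}}{(1+sf'(w))\int_{\mathcal I}e^{-x^2/2}\,dx}.
\]
Let $s'=\ip{\hat a}{v'}$ and $\eta=|s-s'|\le2$. If also $y=w'+s'f(w')$, then $|w-w'|\le2\eta$. Therefore
\[
\Big|\log\frac{p_s(y)}{p_{s'}(y)}\Big|\le2\eta|w'|+2\eta^2+2\Big(\frac\eta2+\frac\eta4\Big)\le\eta\,(2|w'|+6).
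\]
Under $p_{s'}$, the variable $w'$ has the conditional law of $W$. Bound the conditional KL divergence by the chi-squared divergence, use $|e^x-1|\le|x|e^{|x|}$, and average over $\zeta^\perp$. The result is at most
\[
\eta^2\,\E\big[(2|W|+6)^2e^{4(2|W|+6)}\big]\le C_1\eta^2
\]
for a universal $C_1$, by the density bound on $W$.
\end{proof}

The separation argument in the last lemma is the classical criterion for being close to a Hilbert space \citep{lp,kwapien}.

\begin{lemma}[Hidden directions]\label{lem:directions}
Let $L\ge1$ and $d\ge(72L^2)^2$. Fix $z_0$ with $\dn{z_0}=1$, and let $x_0=x(z_0)$. There are $\Gamma\in\cC$, $\tau\in(0,1]$ and nonzero vectors $y_1,\dots,y_m$ such that, with $M=(\sum_i\dn{y_i}^2)^{1/2}$:
\begin{enumerate}
\item[(i)] $\Gamma\succeq\sum_iy_iy_i^\top+\frac{\tau^2}2z_0z_0^\top$, and $a^\top\Gamma a\le\tau^2\norm a^2$ for all $a$;
\item[(ii)] $\ip{x_0}{y_i}=0$ for every $i$;
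\item[(iii)] $M\ge L\tau$ and $M\ge D/(576L^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find $\Gamma_0\in\cC$, $\tau\le1$ and vectors $y_i'$ such that, with $M_0^2=\sum_i\dn{y_i'}^2$,
\begin{equation}\label{eq:first}
\sum_iy_i'y_i'^\top\preceq\Gamma_0,\qquad a^\top\Gamma_0a\le\tau^2\norm a^2,\qquad M_0\ge\max\Big\{6L\tau,\frac D{144L^2}\Big\}.
\end{equation}

Suppose $D\ge12L$. Consider the compact convex set
\[
\mathrm{conv}\big\{zz^\top-(D/2)^2yy^\top:\dn z=\dn y=1\big\}.
\]
If it contained no positive semidefinite matrix, strict separation from that cone would give $Q\succeq0$ with $z^\top Qz<(D/2)^2y^\top Qy$ whenever $\dn z=\dn y=1$. Then $Q$ would define a Euclidean norm within a factor $D/2$ of $\dn\cdot$, contradicting the definition of $D$. So there are convex weights $p_i$ and dual unit vectors $z_i,\tilde y_i$ with
\[
\Gamma_0:=\sum_{i\ge1}p_iz_iz_i^\top\succeq(D/2)^2\sum_{i\ge1}p_i\tilde y_i\tilde y_i^\top .
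\]
Taking $y_i'=(D/2)\sqrt{p_i}\,\tilde y_i$ and $\tau=1$ gives $M_0=D/2$, and \eqref{eq:first} holds.

Suppose instead $D<12L$. The statement does not depend on coordinates, so assume $|z|\le\dn z\le D|z|$, and let $e_1,\dots,e_d$ be the standard basis. Take $y_i'=e_i/(D\sqrt d)$, $\Gamma_0=I/(dD^2)\in\cC$ and $\tau=1/\sqrt d$. Then $M_0\ge1/D\ge1/(12L)$, and \eqref{eq:first} follows from the assumption on $d$.

Finally, the map $P=\frac12(I-z_0x_0^\top)$ has operator norm at most $1$ for $\dn\cdot$, and $\ip{x_0}{Pz}=0$ for all $z$. Set
\[
\Gamma=\tfrac12P\Gamma_0P^\top+\tfrac{\tau^2}2z_0z_0^\top\in\cC,\qquad y_i=Py_i'/\sqrt2,
\]
and discard the zero vectors. Parts (i) and (ii) follow. Since $\sum_i\ip{x_0}{y_i'}^2\le\tau^2$, the triangle inequality gives $M\ge(M_0-\tau)/(2\sqrt2)\ge M_0/4$. This proves (iii).
\end{proof}

\end{document}
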